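# Computational Cost of Unscrambling a Convolutional Network

Claude

*Autonomous unpublished manuscript*

## Abstract

A convolutional network is told the order of its inputs. Without this order, a function of $k$ consecutive bits is simply a $k$-junta, and this has been used to argue that architecture search cannot discover locality. We study what happens when the target also shares its weights, that is, when it sums one Boolean filter $g$ over all windows of a secretly permuted cycle of $n$ bits. We define an integer $d(g)$ and show that, for prime $n$, the statistical-query cost of learning this target lies between $n^{d(g)-1}$ and $n^{d(g)}$, up to polylogarithmic factors for a fixed filter. An explicit condition on $g$ makes the lower bound tight. For filters of width up to $c\log n$, the cost is $n^{\Theta(d(g))}$. When $g$ is a parity, $d(g)$ is the free distance of the associated convolutional code. Consequently, the parity of a whole window can be unscrambled in polynomial time, although noisy gradient descent with the square loss fails on it, while most parities inside the same window cost $n^{\Theta(\log n)}$.

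## 1 Introduction

Malach and Shalev-Shwartz (2020) separate convolutional networks (CNNs) from fully-connected networks (FCNs) using **$k$-patterns**, which are functions of $k$ consecutive input bits. They also consider a learner that does not know the order of the bits and searches for a suitable architecture. Such a learner faces the $k$-junta problem, so they conclude that the search cannot help.

A $k$-pattern applies its filter at one position, whereas a CNN applies it at every position and pools the results. This suggests a different question:

> *If the target is itself a pooled convolution, can the order of the bits be recovered from the labels?*

One might expect the answer to be no. Take the hard filter of Malach and Shalev-Shwartz, the parity of the window, and pool it:
$$f(x)=\sum_{j}x_jx_{j+1}\cdots x_{j+k-1}.$$
This function is uncorrelated with all monomials of degree below $k$, and with all but $n$ monomials of degree $k$.

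However, neighboring windows almost cancel:
$$f(x)^2=n+2\sum_j x_jx_{j+k}+(\text{terms of degree at least }4).$$
So the squared label reveals which pairs of bits are $k$ apart. On a cycle of prime length, these pairs determine the order.

One might now expect that **weight sharing** always gives the order away. This is also false. The label is a sum of $n$ terms, so each further power of it weakens the signal by a factor of about $\sqrt n$, which costs a factor of $n$ in samples. Each further bit in the monomial costs a factor of $n$ in search. The learner must therefore minimize the number of label factors *plus* the number of bits. We call this minimum the **distance** $d(g)$ of the filter.

Our main result is that the distance governs the cost of learning, for every Boolean filter. The lower bound holds for noiseless labels and arbitrary statistical queries. For parity filters, the distance is a classical quantity from coding theory, and we obtain the following examples.

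| Filter | Distance | Cost of learning with unknown order |
|---|---|---|
| Parity of the whole window, $k=\lfloor c\log n\rfloor$ | $4$ | $\mathrm{poly}(n)$ |
| Fixed parity of $s\ge3$ bits with distinct pairwise distances | $s+1$ | $n^{s}$, up to polylogarithmic factors |
| Almost every parity inside the window, $k=\lfloor c\log n\rfloor$ | $\Theta(\log n)$ | $n^{\Theta(\log n)}$ |

### 1.1 Related Work

The lower bound of Malach and Shalev-Shwartz (2020) concerns the initial gradient of an FCN and rests on permutation symmetry. Li et al. (2021) use symmetry to separate sample complexities. Abbe and Boix-Adserà (2022) use it to control the whole trajectory of noisy gradient descent through correlations with the target. Kiani et al. (2024) prove correlational lower bounds for CNNs whose symmetry is known. As the example above shows, correlations alone can overestimate the cost of our problem by a superpolynomial factor.

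Several works recover spatial structure from natural or otherwise correlated inputs (Le Roux et al., 2007; Ingrosso and Goldt, 2022; Efe and Ozakin, 2026). Our input bits are independent, so all information about the order comes through the label.

Transforming the label to lower the degree is a known idea (Chen and Meka, 2020). Its power has been characterized for single-index models (Damian et al., 2024) and for juntas of fixed size (Joshi et al., 2024). In those settings a fixed transformation costs only a constant factor. The closest work to ours is Oko et al. (2024), who show that label transformations lose power for sums of many nearly orthogonal ridge functions. They exhibit link functions with arbitrarily large statistical-query exponents, without a matching algorithm. Here the overlaps between summands are essential, and we determine the exponent of each filter to within one.

Our lower bound decomposes a query into irreducible representations, as Joshi et al. (2025) and Latourelle-Vigeant and Misiakiewicz (2026) do for the orthogonal group. We estimate the components using a cumulant bound of Féray et al. (2016) and a conditioning argument familiar from local limit theorems (Dobrushin and Tirozzi, 1977). Even et al. (2025) use cumulants to prove low-degree bounds for other problems with a hidden permutation. Our algorithm solves an easy case of circulant graph recognition, which Evdokimov and Ponomarenko (2004) solve in general.

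## 2 Definitions and Notations

The input $x$ is uniform on $\{\pm1\}^{\mathbb Z_n}$. We write $\chi_T=\prod_{i\in T}x_i$ and $M=\sum_i x_i$. Logarithms are in base 2, and all implied constants are absolute. Throughout, $n$ exceeds a sufficiently large absolute constant, and
$$2\le k\le \tfrac1{10}\log n,\qquad L=2^k\log n,\qquad R=k^2 .$$

**Definition 1.** For a filter $g:\{\pm1\}^k\to\{\pm1\}$, let $g_j(x)=g(x_j,\dots,x_{j+k-1})$. The **pooled $k$-pattern** of $g$ is $f=\sum_{j\in\mathbb Z_n}g_j$. Its **scrambling** by a permutation $\pi$ is $f_\pi(x)=f(x\circ\pi)$, where $(x\circ\pi)_j=x_{\pi(j)}$.

A cyclic CNN with kernel size $k$, $2^k$ ReLU channels and sum pooling computes $f$, even for real-valued $g$. Indeed, $\mathrm{ReLU}(\langle z,z'\rangle-k+1)=\mathbf 1\{z=z'\}$ for $z,z'\in\{\pm1\}^k$.

Let $f_{\ge2}$ be the part of the Fourier expansion of $f$ of degree at least two. We assume $f_{\ge2}\neq0$, since otherwise $f_\pi$ does not depend on $\pi$. Flipping one bit changes $f$ by at most $2k$, so McDiarmid's inequality gives
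$$\Pr\big[\,|f-\mathbb Ef|>L^2\sqrt n\ \text{ or }\ |M|>L^2\sqrt n\,\big]\le n^{-10k}.\tag{1}$$

**Definition 2.** A **statistical-query learner** (Kearns, 1998) adaptively chooses functions $\phi_t(x,y)\in[-1,1]$ and tolerances $\tau_t>0$. It receives $\mathbb E\,\phi_t(x,f_\pi(x))$ up to an adversarial error of at most $\tau_t$. Its **cost** is $\sum_t\tau_t^{-2}$. Its output $h$ **weakly learns** $f_\pi$ if
$$\mathbb E(h-f_\pi)^2\le\tfrac12\,\mathbb Ef_{\ge2}^2 .$$

Up to a logarithmic factor, the cost is the number of evaluations needed to answer the queries by sampling. Let $C(g)$ be the least cost at which a learner that knows $g$ can weakly learn every $f_\pi$ with probability at least $2/3$.

The joint cumulant of random variables $Z_1,\dots,Z_s$ is
$$\kappa(Z_1,\dots,Z_s)=\sum_{\mathcal P}(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!\prod_{B\in\mathcal P}\mathbb E\prod_{t\in B}Z_t,\tag{2}$$
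where $\mathcal P$ runs over the partitions of $\{1,\dots,s\}$. It is symmetric and multilinear. It vanishes if its arguments split into two nonempty independent groups. For $a\in\mathbb Z_n^v$, put
$$K_w(a)=\kappa(x_{a_1},\dots,x_{a_v},\underbrace{f,\dots,f}_{w}).$$

**Definition 3.** A pair $(v,w)$ is **informative** if $K_w(a)\ne0$ for some non-constant tuple $a\in\mathbb Z_n^v$. The **distance** $d=d(g)$ is the least value of $v+w$ over informative pairs.

**Lemma 1.** *Every informative pair has $v\ge2$ and $w\ge1$, and $3\le d\le k+1$. If $w\le k$, $a$ is non-constant and $K_w(a)\ne0$, then $|K_w(a)|\ge2^{-kw}$ and the entries of $a$ lie in an arc of at most $R$ positions.*

The proof is in the appendix. It also shows that the distance of a fixed filter is the same for all large $n$. Since $d\le L$, we absorb factors such as $d^{O(d)}$ into $L^{O(d)}$.

## 3 Filters of Small Distance Can Be Unscrambled

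We begin with the upper bound. The learner needs to know neither the filter nor its distance.

**Theorem 1.** *Let $n$ be prime. There is a statistical-query learner that, given only $n$ and $k$, outputs an order of the bits and a CNN of kernel size $k$ which, applied in this order, computes $f_\pi$ exactly. Its cost is at most $L^{O(d)}n^{d}$. If some informative pair with $v+w=d$ has $v\ge3$, its cost is at most $L^{O(d)}n^{d-1}$.*

The proof is constructive, and answering its queries by empirical averages gives an ordinary learning algorithm.

**Corollary 1.** *For prime $n$, the function $f_\pi$ can be learned exactly from random examples, with probability $1-\delta$, in time $L^{O(d)}n^{d+O(1)}\log(2/\delta)$. This is polynomial whenever $d=O(1)$.*

The learner first finds a graph of non-zero cumulants, and then reads the order from this graph. We use two lemmas whose proofs are in the appendix.

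**Lemma 2.** *One query of cost $L^{O(1)}$ determines $\mu=\mathbb Ef$. Given $\mu$, an integer $w\geq 1$ and a non-constant tuple $(\pi(a_1),\dots,\pi(a_v))$ with $v+w\le k+1$, the learner can test whether $K_w(a)=0$ at cost $L^{O(v+w)}n^w$. It can find any given Fourier coefficient of $f_\pi$ exactly at cost $L^{O(1)}n$.*

**Lemma 3.** *Let $D=-D$ be a set of integers with largest element $m\ge1$ and greatest common divisor $\gamma$. Let $\ell\ge m$ be an integer.*

1. *Every multiple of $\gamma$ in $[-\ell,\ell]$ is a sum of at most $3\ell$ elements of $D$.*
2. *The integers with exactly one representation as an ordered sum of $2\ell$ elements of $D$ are $\pm2\ell m$.*

Fix an informative pair with $v+w=d$. Call a set a **cluster** if it is the set of entries of a non-constant $a\in\mathbb Z_n^v$ with $K_w(a)\ne0$. Let $G$ be the graph that joins two positions when some cluster contains both.

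Shifts of clusters are clusters. So, by Lemma 1, $G$ is the Cayley graph of $\mathbb Z_n$ for a nonempty set $D=-D\subseteq[-R,R]\setminus\{0\}$. It is connected because $n$ is prime. The learner sees only the scrambled names of the vertices, while our analysis uses their true positions.

Testing all tuples would find $G$ with $n^v$ tests. For $v\ge3$ we save a factor of $n$ by finding one small piece of $G$ and growing it.

**Lemma 4.** *The graph $G$ can be found with $L^{O(d)}(n^{v-1}+n^2)$ tests.*

*Proof.* Let $\gamma=\gcd D$ and $J_u(t)=u+(\gamma\mathbb Z\cap[-t,t])$. Let $\mathrm{Ball}(u)$ be the set of vertices within $3R$ steps of $u$ in $G$. By Lemma 3,
$$J_u(R)\subseteq\mathrm{Ball}(u)\subseteq J_u(3R^2).$$
The neighbors of a vertex can be found with $vn^{v-1}$ tests. Breadth-first search therefore finds one ball with $L^{O(d)}n^{v-1}$ tests.

For a set $W$, let $W^+$ consist of $W$ and every $z$ that belongs to a cluster contained in $W\cup\{z\}$. Computing $W^+$ takes at most $n(|W|+1)^v$ tests. For $t\ge R$,
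$$J_u(t)\subseteq W\subseteq J_u(t')\quad\Longrightarrow\quad J_u(t+1)\subseteq W^+\subseteq J_u(t'+R).$$
The upper inclusion holds because each added vertex has a neighbor in $W$. For the lower inclusion, suppose $\gamma$ divides $t+1$, and shift a cluster so that its last position is $u+t+1$. Its other positions lie in $J_u(t)$, so $u+t+1\in W^+$. The left end is symmetric.

Start from $\mathrm{Ball}(u)$ and apply this operation $4R^2$ times. All sets involved have size $O(R^3)$, and the final set $W$ contains $J_u(3R^2+2R)$. Testing all tuples in $W^v$ thus reveals every neighbor of every vertex of $J_u(3R^2+R)$. This determines the neighbors $u'$ of $u$ and each $\mathrm{Ball}(u')$.

So, given $\mathrm{Ball}(u)$, we obtain the neighbors of $u$ and their balls with $L^{O(d)}n$ tests. Since $G$ is connected, doing this once per vertex finds $G$. ∎

*Proof of Theorem 1.* Fix an input coordinate. Go through the pairs $(v,w)$ by increasing $v+w$, breaking ties by decreasing $v$. For each pair, test all non-constant tuples that contain this coordinate. By shift invariance, the first non-zero cumulant appears at an informative pair with $v+w=d$, and this pair has $v\ge3$ if possible. This stage costs $L^{O(d)}n^{d-1}$.

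Next, find $G$. By Lemmas 2 and 4, this costs $L^{O(d)}(n^{d-1}+n^{w+2})$. Here $w+2\le d$, and $w+2\le d-1$ when $v\ge3$.

Let $m=\max D$. Join two vertices if $G$ has exactly one walk of length $2R$ between them. Since $n>4R^2$, distinct integer sums of $2R$ steps remain distinct modulo $n$. By Lemma 3, the new graph joins exactly the positions that differ by $\pm2Rm$. It is a single cycle because $n$ is prime.

List this cycle as $(c_t)_{t\in\mathbb Z_n}$. For each guess $m'\in\{1,\dots,R\}$, form the order $j\mapsto c_{j/(2Rm')}$, with division modulo $n$. The guess $m'=m$ gives the true order up to rotation and reflection.

For every guess, find the Fourier coefficients of all sets contained in one of its windows. This costs $L^{O(1)}n^2$, and it determines $f_\pi$ because the correct guess covers the Fourier support. Choose a guess for which the support lies inside windows and the coefficients are shift invariant. In that order, $f_\pi$ is the pooling of the real filter
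$$\mu/n+\sum_T\widehat{f_\pi}(T)\chi_T,$$
where $T$ ranges over the subsets of one window that contain its first position. A CNN computes this pooling, as noted in Section 2. ∎

### 3.1 Analysis of Parity Filters

For $S\subseteq\{0,\dots,k-1\}$ with $|S|\ge2$, consider the parity filter $g_j=\chi_{S+j}$ and the polynomial $p(t)=\sum_{s\in S}t^s\in\mathbb F_2[t]$. Write $|q|$ for the number of terms of a polynomial $q$. The map $q\mapsto(q,pq)$ is a systematic convolutional code of rate $1/2$, and its **free distance** is
$$d_{\rm free}(p)=\min_{q\ne0}\big(|q|+|pq|\big).$$

**Theorem 2.** *For a parity filter, $d(g)=d_{\rm free}(p)$. Every minimizer $q$ gives an informative pair $(|pq|,|q|)$.*

*Proof.* A *relation* is a nonempty subset of the $2n$ characters $x_i,g_j$ whose product is identically $1$. Every relation contains some $g_j$. We first show that the smallest relation has size $d_{\rm free}$. Taking $q=1$ shows that $d_{\rm free}\le k+1$.

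Consider a relation of size at most $k+1$. Since $n>(k+1)^2$, we can rotate it so that the indices $j$ of its characters $g_j$ lie in $[0,n-k]$. Let $q$ be the sum of $t^j$ over these indices. No window wraps around the cycle, so the size of the relation is $|q|+|pq|\ge d_{\rm free}$.

Conversely, let $q$ be a minimizer, divided by a power of $t$ so that $q(0)=1$. Its consecutive exponents differ by less than $k$, since otherwise cutting at the gap would lower $|q|+|pq|$. So $\deg(pq)<n$, and $q$ gives a relation of size $d_{\rm free}$. Moreover $|pq|\ge2$, because the lowest and highest terms of $pq$ differ.

Now take a non-constant list of at most $d_{\rm free}$ of the characters. If its distinct members contain no relation, they are independent random variables, and its cumulant is $0$. Otherwise the list is a smallest relation, without repetitions. Every nonempty proper subproduct then has mean zero, so its cumulant is $1$ by (2).

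Expand $K_w(a)$ by multilinearity. For non-constant $a$, all terms vanish when $v+w<d_{\rm free}$. When $w=|q|$ and $a$ lists the exponents of $pq$, all terms are nonnegative and at least one is positive. ∎

The following computations of free distance are classical (see Johannesson and Zigangirov, 1999). We include their short proofs.

**Corollary 2.**

1. *If $S=\{0,\dots,k-1\}$ and $k\ge3$, then $d=4$.*
2. *If all positive differences of elements of $S$ are distinct, then $d=|S|+1$, attained with $v=|S|$.*
3. *At most $2^{0.94k}$ sets $S$ have $d\le k/5$.*

*Proof.* For (1), $q=1+t$ gives $pq=1+t^k$. Also, $|q|=1$ gives weight $k+1\ge4$, and $|q|\ge2$ gives weight at least $4$.

For (2), two distinct shifts of $S$ share at most one position. So if $|q|=w\le|S|+1$, then
$$|q|+|pq|\ge w+w(|S|-w+1)\ge|S|+1.$$
Larger $w$ cannot do better, and $q=1$ gives equality.

For (3), take a minimizer with $q(0)=1$. It is invertible modulo $t^k$, so the pair $(q,pq)$ modulo $t^k$ determines $p$. This pair is a string of $2k$ bits of weight at most $k/5$. There are at most $2^{2kH(0.1)}\le2^{0.94k}$ such strings, where $H$ is the binary entropy. ∎

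## 4 Learning Filters of Large Distance

The learner above uses only low powers of the label. A general query could also exploit its exact value, for instance its residue modulo a small integer. We now show that no query gives a substantial advantage. In this section $n$ need not be prime.

**Theorem 3.** *For every filter $g$, every query $\phi$ with values in $[-1,1]$, and a uniformly random permutation $\pi$,*
$$\operatorname{Var}_\pi\Big[\mathbb E_x\,\phi(x,f_\pi(x))\Big]\le L^{O(d)}\,n^{1-d}.$$

A variance bound implies hardness by standard arguments (Blum et al., 1994; Abbe and Sandon, 2020). The appendix proves the following form.

**Lemma 5.** *Suppose that the exact answer to every allowed query has variance at most $V$ over $\pi$. Then, for a suitable choice of errors, a learner of cost at most $N$ weakly learns $f_\pi$ with probability at most $\sqrt{NV}+2^{k+2}/n$ over $\pi$ and its own randomness. The same bound holds if the errors are independent $\mathcal N(0,\tau_t^2)$ variables.*

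Together with Theorem 1, this gives our main result.

**Corollary 3.** *For every $n$ we have $C(g)\ge L^{-O(d)}n^{d-1}$. For prime $n$:*

1. *For a fixed filter, $C(g)$ lies between $n^{d-1}$ and $n^d$ up to polylogarithmic factors. It equals $n^{d-1}$ up to such factors if the distance is attained with $v\ge3$.*
2. *There is an absolute constant $c>0$ such that $C(g)=n^{\Theta(d(g))}$ for every filter with $k\le c\log n$.*

For the second item, choose $c$ so that the factors $L^{O(d)}$ are at most $n^{d/3}$. Corollaries 2 and 3 give the table in the introduction.

To prove Theorem 3, we fix the label and the sum $M$, and decompose the query under the symmetric group. Components of high degree lie in representations of large dimension, so they average out. Components of low degree see only cumulants that involve at least two different bits, and these vanish below order $d$.

Call a real vector $\eta=(\eta_T)_{|T|=j}$ **harmonic** if $\sum_{T\supset T'}\eta_T=0$ for every $T'$ of size $j-1$. By summation, the same holds for every smaller $T'$. Define
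$$P_\eta=\sum_T\eta_T\chi_T,\qquad \Phi_T(\alpha,\beta)=\mathbb E\big[\chi_Te^{\mathrm i(\alpha M+\beta f)}\big],\qquad \Phi_\eta=\sum_T\eta_T\Phi_T.$$
Put $\epsilon=L^2/\sqrt n$ and $r=13k^2\epsilon$. Our assumption on $k$ gives $68kr\le n^{-1/4}$.

We first bound $\Phi_\eta$ near the origin, using the following known result.

**Theorem 4** (Féray et al., 2016, Chapter 9). *Let $(Y_a)$ be a finite family with $|Y_a|\le1$, indexed by the vertices of a graph. Suppose that disjoint vertex sets with no edge between them index independent subfamilies. Then $|\kappa(Y_{a_1},\dots,Y_{a_s})|$ is at most $2^{s-1}$ times the number of spanning trees of the graph on $\{1,\dots,s\}$ that joins $t$ and $t'$ when $a_t$ and $a_{t'}$ are equal or adjacent.*

**Lemma 6.** *Let $\eta$ be a harmonic unit vector of degree $1\le j\le d$. For real $|\alpha|,|\beta|\le r$,*
$$|\Phi_\eta(\alpha,\beta)|\le L^{O(d)}n^{(1+j-d)/2}.$$

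*Proof.* Let $(Y_a)$ consist of all the $x_i$ and $g_i$, with two variables adjacent if they read a common bit. Each is equal or adjacent to at most $3k$ variables. Summing Theorem 4 over the $s^{s-2}$ labeled trees gives, for every $a_1$,
$$\sum_{a_2,\dots,a_s}|\kappa(Y_{a_1},\dots,Y_{a_s})|\le(6k)^{s-1}s^{s-2}\le s!\,(17k)^s.\tag{3}$$

Hence the cumulant series
$$\Lambda(z)=\sum_{s\ge1}\frac1{s!}\sum_{a_1,\dots,a_s}\kappa(Y_{a_1},\dots,Y_{a_s})\,z_{a_1}\cdots z_{a_s}$$
converges absolutely on the complex polydisc $\max_a|z_a|<1/(17k)$. The identity $\mathbb E\exp(\sum_az_aY_a)=e^{\Lambda(z)}$ holds near zero, and therefore on the whole polydisc.

Differentiate this identity once in the parameter of each $x_i$ with $i\in T$. Then set the parameters of the bits to $\mathrm i\alpha$ and those of the windows to $\mathrm i\beta$. With $Z=\mathrm i(\alpha M+\beta f)$, we get
$$\Phi_T=\Phi_\emptyset\sum_{\mathcal P\text{ partition of }T}\ \prod_{B\in\mathcal P}U_B,\qquad U_B=\sum_{\ell\ge0}\frac1{\ell!}\,\kappa\big((x_i)_{i\in B},\underbrace{Z,\dots,Z}_{\ell}\big).$$

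By shift invariance, all singletons have the same value $U_{\{i\}}=U$. Let $\Psi_T$ be the sum of $\prod_BU_B$ over the partitions of $T$ without singletons, with $\Psi_\emptyset=1$. Then
$$\Phi_T=\Phi_\emptyset\sum_{T'\subseteq T}U^{|T|-|T'|}\Psi_{T'}.$$
When we sum against the harmonic vector $\eta$, all terms with $T'\ne T$ cancel. Since $|\Phi_\emptyset|\le1$, Cauchy–Schwarz gives
$$|\Phi_\eta|^2\le\sum_{|T|=j}|\Psi_T|^2.\tag{4}$$

Consider a block $B$ of size $b$, where $2\le b\le d$. Expanding $Z$, and then $M$, writes the $\ell$-th term of $U_B$ as a combination of cumulants $K_w(a)$ with non-constant $a$ and $v+w=b+\ell$. By the definition of the distance, this term vanishes when $\ell<d-b$. So (3) gives, for every position $i$,
$$\sum_{B\ni i,\ |B|=b}|U_B|\le\sum_{\ell\ge d-b}\frac{(b+\ell)!}{(b-1)!\,\ell!}(17k)^{b+\ell}r^\ell\le b\sum_{\ell\ge d-b}(34k)^{b+\ell}r^\ell\le(68k)^dr^{d-b}.$$
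It follows that
$$\sum_{|B|=b}|U_B|^2\le\theta\,r^{-2b},\qquad\text{where }\theta=n(68kr)^{2d}\le1.$$

A set of size $j$ has at most $j^j$ partitions. Apply Cauchy–Schwarz to each $\Psi_T$, and then drop the requirement that blocks be disjoint:
$$\sum_{|T|=j}|\Psi_T|^2\le j^j\sum_{c\ge1}\ \sum_{\substack{b_1+\dots+b_c=j\\ b_1,\dots,b_c\ge2}}\theta^c\,r^{-2j}\le(2j)^j\,\theta\,r^{-2j}\le L^{O(d)}n^{1+j-d}.$$
Together with (4), this proves the lemma. ∎

The next lemma handles the arithmetic of the label. Every other frequency is either negligible or an exact copy of a frequency near the origin.

**Lemma 7.** *There is a set $\mathcal Z\subset(\mathbb R/2\pi\mathbb Z)^2$ of at most $8k$ points with the following properties.*

1. *For $(\alpha_0,\beta_0)\in\mathcal Z$, the function $e^{\mathrm i(\alpha_0M+\beta_0f)}$ is constant.*
2. *If $(\alpha,\beta)$ is at $\ell_\infty$-distance more than $r$ from $\mathcal Z$, then $|\Phi_T(\alpha,\beta)|\le n^{-10k}$ for all $|T|\le d$.*

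*Proof.* Let $\Delta_i=\frac12(f|_{x_i=1}-f|_{x_i=-1})$. This is an integer in $[-k,k]$, and it depends only on the $2k-2$ other bits within distance $k-1$ of $i$. Its law does not depend on $i$. Let $\mathcal A$ be its support. Each value in $\mathcal A$ has probability at least $4^{-k}$, and $|\mathcal A|\ge2$ because $f$ is not affine. Let $\gamma=\gcd(\mathcal A-\mathcal A)\le2k$, and define
$$\mathcal Z=\{(\alpha_0,\beta_0):\ \alpha_0+\beta_0\delta\in\pi\mathbb Z\ \text{ for all }\delta\in\mathcal A\}.$$
Such a point has $\beta_0\gamma\in\pi\mathbb Z$, and each $\beta_0$ allows two values of $\alpha_0$. So $|\mathcal Z|\le4\gamma\le8k$. Flipping $x_i$ changes $\alpha_0M+\beta_0f$ by $\pm2(\alpha_0+\beta_0\Delta_i)\in2\pi\mathbb Z$, which proves the first property.

Suppose that $\alpha+\beta\delta$ is within $\epsilon$ of $\pi\mathbb Z$ for every $\delta\in\mathcal A$. By Lemma 3, $\gamma$ is a sum of at most $6k$ elements of $\mathcal A-\mathcal A$. Hence there is $\beta_0$ with $\beta_0\gamma\in\pi\mathbb Z$ and $|\beta-\beta_0|\le12k\epsilon$. Fix $\delta_0\in\mathcal A$. There is $\alpha_0$ with $\alpha_0+\beta_0\delta_0\in\pi\mathbb Z$ and $|\alpha-\alpha_0|\le\epsilon+12k^2\epsilon$. Then $(\alpha_0,\beta_0)$ belongs to $\mathcal Z$ and is within $r$ of $(\alpha,\beta)$.

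So, under the hypothesis of the second property, some $\alpha+\beta\delta$ is more than $\epsilon$ away from $\pi\mathbb Z$. Therefore
$$\mathbb E|\cos(\alpha+\beta\Delta_i)|\le1-4^{-k}\epsilon^2/4.$$
Choose a set $I$ of at least $n/(4k)$ positions outside $T$, at mutual distance at least $2k$. Then $f=f_0+\sum_{i\in I}x_i\Delta_i$, where $f_0$ and the $\Delta_i$ do not depend on the bits in $I$. The variables $\Delta_i$, $i\in I$, are independent. Averaging over the bits in $I$ first gives
$$|\Phi_T|\le\prod_{i\in I}\mathbb E|\cos(\alpha+\beta\Delta_i)|\le\exp\Big(-\frac{4^{-k}L^4}{16k}\Big)\le n^{-10k}.\qquad∎$$

The last ingredient is the classical decomposition of functions on a slice of the cube.

**Theorem 5** (see Filmus, 2016; Filmus and Mossel, 2019). *Let $n_\pm=(n\pm m)/2$ be nonnegative integers. The real functions on $\{x:M=m\}$ form an orthogonal sum of pairwise non-isomorphic, absolutely irreducible representations $V_0,\dots,V_{\min(n_+,n_-)}$ of the symmetric group. Here $V_0$ consists of the constants, and for $j\ge1$ the map $\eta\mapsto P_\eta$ is an isomorphism from the harmonic vectors of degree $j$ onto $V_j$. Moreover $\dim V_j=\binom nj-\binom n{j-1}$.*

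*Proof of Theorem 3.* Both $M$ and $f$ take integer values, so we can apply Fourier inversion. Let $\eta$ be a harmonic unit vector of degree $1\le j\le d$. The points within $r$ of $\mathcal Z$ have total area $O(kr^2)=L^{O(1)}/n$. On these points the bound of Lemma 6 applies, by the first part of Lemma 7. Elsewhere $|\Phi_\eta|\le n^{j/2-10k}$. Hence, for all integers $m,y$,
$$\big|\mathbb E[P_\eta\mathbf 1\{M=m,\ f=y\}]\big|\le\frac1{4\pi^2}\iint|\Phi_\eta|\le L^{O(d)}n^{(j-d-1)/2}.\tag{5}$$

Changing variables, the exact answer to the query is $\sum_{m,y}F_{m,y}(\pi)$, where
$$F_{m,y}(\pi)=\mathbb E\big[\phi(x\circ\pi^{-1},y)\,\mathbf 1\{M=m,\ f=y\}\big].$$
By (1), the terms with $|m|>L^2\sqrt n$ or $|y-\mathbb Ef|>L^2\sqrt n$ contribute at most $n^{-10k}$ in total, for every $\pi$. At most $9L^4n$ terms remain. Fix one of them with $p_m=\Pr[M=m]>0$.

Use the uniform measure on the slice $\{M=m\}$. Let $\phi^{(j)}$ and $\psi^{(j)}$ be the projections onto $V_j$ of $\phi(\cdot,y)$ and $\psi=\mathbf 1\{f=y\}$. Schur's orthogonality relations and $|\phi|\le1$ give
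$$\operatorname{Var}_\pi F_{m,y}=p_m^2\sum_{j\ge1}\frac{\|\phi^{(j)}\|^2\|\psi^{(j)}\|^2}{\dim V_j}\le\max_{j\ge1}\frac{p_m^2\|\psi^{(j)}\|^2}{\dim V_j}.\tag{6}$$

*Degrees $j\le d$.* Invariant inner products on an irreducible representation are proportional. So $\|P_\eta\|^2=\lambda\|\eta\|_2^2$ on the slice, with $\lambda$ independent of $\eta$. Evaluating at the harmonic polynomial $\prod_{t=1}^j(x_{2t-1}-x_{2t})$ gives
$$\lambda=4^j\,\frac{(n_+)_j\,(n_-)_j}{(n)_{2j}}\ge4^{-j},$$
where $(a)_j$ is the falling factorial and we used $n_\pm-j\ge n/4$. By duality and (5),
$$p_m\|\psi^{(j)}\|\le L^{O(d)}n^{(j-d-1)/2}.$$
Since $\dim V_j\ge\frac12(n/d)^j$, the ratio in (6) is at most $L^{O(d)}n^{-d-1}$.

*Degrees $j>d$.* We have $\dim V_j=\binom nj\frac{n-2j+1}{n-j+1}$. This is at least $\frac12\binom n{d+1}$ for $j\le n/4$, and at least $2^{n/4}/n\geq n^{d+1}$ for $n/4<j\le n/2$. The numerator in (6) is at most one, so the ratio is again at most $L^{O(d)}n^{-d-1}$.

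By the triangle inequality, the standard deviation of the answer is at most
$$9L^4n\cdot L^{O(d)}n^{-(d+1)/2}+n^{-10k}\le L^{O(d)}n^{(1-d)/2}.\qquad∎$$

## 5 Neural Architecture Search

Theorem 1 is an architecture search algorithm: it decides how to wire the inputs to a CNN, and then fits the filter. We now compare it with training a network whose wiring is fixed in advance.

**Noisy gradient descent** trains a network $h_\theta$ by the update
$$\theta\leftarrow\theta-\rho\,\big(\mathbb E_x\nabla_\theta\,\ell(h_\theta(x),y)+\xi\big),\qquad\xi\sim\mathcal N(0,\tau^2I),$$
where $y$ is the label of $x$ and $\rho$ is any learning rate. Let $Q$ be the number of parameters times the number of steps.

**Theorem 6.**

1. *Take any FCN whose initialization is invariant under permutations of the inputs, and any loss. Clip each coordinate of each example's gradient to $[-A,A]$. Then noisy gradient descent weakly learns the unscrambled target $f$ with probability at most*
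$$\frac A\tau\sqrt{Q\,L^{O(d)}n^{1-d}}+\frac{2^{k+2}}n.$$
2. *Take any architecture with $\mathbb E(\partial h_\theta/\partial\theta_i)^2\le A^2$ for all $\theta$ and $i$, and the loss $\frac12(h-y)^2$. For the parity filter on $S$ and a uniform $\pi$, noisy gradient descent weakly learns $f_\pi$ with probability at most*
$$\frac{An}\tau\sqrt{Q\Big/\binom n{|S|}}+\frac{2^{k+2}}n.$$

*Proof.* Each coordinate of each step is a query with Gaussian error, and the total cost is $Q/\tau^2$.

For the first part, apply Lemma 5 with $V=A^2L^{O(d)}n^{1-d}$, as given by Theorem 3. This proves the bound on average over $\pi$. Permuting the inputs of an FCN amounts to permuting its first-layer weights. This operation commutes with the clipped gradient, and it preserves the laws of the initialization and the noise. So the success probability is the same for every $\pi$.

For the second part, let $\psi=\partial h_\theta/\partial\theta_i$. The gradient depends on $\pi$ only through $\mathbb E[\psi f_\pi]=\sum_j\widehat\psi(\pi(S+j))$. Each set $\pi(S+j)$ is uniform among the sets of its size. By Cauchy–Schwarz and Parseval's identity, the second moment of this sum is at most $n^2A^2/\binom n{|S|}$. Apply Lemma 5. ∎

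Take $n$ prime, $k=\lfloor c\log n\rfloor$, and $Q,A,1/\tau$ polynomial in $n$. For the parity of the whole window, architecture search finds an exact CNN in polynomial time, while square-loss training fails for every architecture covered by Theorem 6. For almost every other parity, no statistical-query search of polynomial cost succeeds, and an FCN fails with every loss. All of these targets are easy when the order is known, by the last step in the proof of Theorem 1.

Three cases remain open. When the distance is attained only with $v=2$, our bounds differ by a factor of $n$. The algorithm assumes a cycle of prime length, although the lower bound holds for every length. Finally, the algorithm uses the real-valued label. Theorem 3 also covers thresholded and noisy labels, since a query to such a label is a query to $f_\pi$, but we do not prove a matching upper bound for them.

## A Additional Proofs

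*Proof of Lemma 1.* A non-constant tuple has $v\ge2$, and independence of the bits gives $K_0(a)=0$. So $w\ge1$ and $d\ge3$.

Choose $T$ with $2\le|T|\le k$ and $\widehat f(T)\ne0$, and let $a$ list its elements. In formula (2) for $K_1(a)$, every partition with more than one block has a block consisting only of distinct bits. Such a block has mean zero. Hence $K_1(a)=\widehat f(T)$, and $d\le k+1$.

Now expand
$$K_w(a)=\sum_{j_1,\dots,j_w}\kappa(x_{a_1},\dots,x_{a_v},g_{j_1},\dots,g_{j_w}).$$
Consider a product of some bits and $w'$ of the $g_j$. Its mean is zero if a bit outside these windows appears an odd number of times. Otherwise it is a $\pm1$-valued function of at most $kw'$ bits. In both cases its mean is a multiple of $2^{-kw'}$. By (2), $K_w(a)$ is a multiple of $2^{-kw}$.

In a non-zero term, the arguments cannot be split into two groups that read disjoint bits. So the union of the windows is an arc of at most $kw\le R$ positions, and it contains every entry of $a$. Only terms supported in such a short arc contribute, so these cumulants, and hence $d$, are the same for all large $n$. ∎

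*Proof of Lemma 2.* The number $\mu/n=\mathbb Eg$ is a multiple of $2^{-k}$. So the query $y/n$ with tolerance $2^{-k}/3$ determines it.

Let $Y=(y-\mu)/(L^2\sqrt n)$, and let $\widetilde Y$ be $Y$ clipped to $[-1,1]$. Put $s=v+w$. The cumulant of the $v$ given bits and $w$ copies of $Y$ equals $K_w(a)(L^2\sqrt n)^{-w}$. By Lemma 1, it is either zero or at least
$$\sigma=(2^kL^2\sqrt n)^{-w}\ge n^{-k}$$
in absolute value.

By (2), this cumulant is a polynomial in at most $2^s$ moments of the form $\mathbb E[Y^e\prod_{t\in I}x_{\pi(a_t)}]$, with $e\le w$ and $I\subseteq\{1,\dots,v\}$. The polynomial has degree at most $s$, and the absolute values of its coefficients sum to at most $s^{2s}$. So it is $(2s)^{3s}$-Lipschitz in the $\ell_\infty$ norm when its arguments lie in $[-3,3]$.

Since $|Y|\le n$, (1) shows that replacing $Y$ by $\widetilde Y$ changes each moment by at most $n^{-8k}$. Query the clipped moments with tolerance $\tau=\sigma/(6(2s)^{3s})$, which exceeds $n^{-8k}$. This estimates the cumulant to within $\sigma/3$, at cost $2^s\tau^{-2}=L^{O(s)}n^w$.

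Finally, every Fourier coefficient of $f_\pi$ is a multiple of $2^{-k}$. For $T\ne\emptyset$, query $\chi_T\widetilde Y$ with tolerance $1/(4\cdot2^kL^2\sqrt n)$, multiply by $L^2\sqrt n$, and round. ∎

*Proof of Lemma 3.* Modulo $m$, the set $D$ generates the group $\gamma\mathbb Z/m\mathbb Z$, which has at most $m$ elements. So every multiple $t$ of $\gamma$ is congruent modulo $m$ to a sum $t'$ of at most $m$ elements of $D$. If $|t|\le\ell$, then $|t-t'|\le\ell+m^2$, and at most $2\ell$ further steps $\pm m$ reach $t$.

For the second part, a unique ordered representation must have all its terms equal to one value $s$, since otherwise we could reorder them. If $|s|<m$, we can replace the first $2m$ terms by $m+s$ copies of $m$ and $m-s$ copies of $-m$, without changing the sum. If $|s|=m$, the representation is unique because the sum is extremal. ∎

*Proof of Lemma 5.* In a *reference run*, answer each query by the mean over $\pi$ of its exact answer, adding the noise in the Gaussian case. Stop the learner if it attempts to exceed cost $N$. The reference run is independent of $\pi$.

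In the adversarial case, let the oracle return this mean whenever it is a valid answer. Apply Chebyshev's inequality and a union bound along the reference run. The two runs differ with probability at most $\min(1,NV)\le\sqrt{NV}$.

In the Gaussian case, the chain rule shows that the Kullback–Leibler divergence $\mathrm{KL}(\text{reference}\,\|\,\text{real})$, averaged over $\pi$, is at most $NV/2$. By the inequalities of Pinsker and Jensen, the average total variation distance is at most $\sqrt{NV}$.

It remains to bound the probability that a fixed $h$ weakly learns $f_\pi$. Let $\mathcal S$ be the Fourier support of $f_{\ge2}$. It consists of at most $n2^{k-1}$ sets, each of size between $2$ and $k$. Weak learning requires that $h_{\ge2}\ne0$ and that the squared cosine of the angle between $h_{\ge2}$ and $(f_\pi)_{\ge2}$ be at least $1/2$. This implies
$$\sum_{T\in\mathcal S}\widehat h(\pi(T))^2\ge\tfrac12\,\mathbb Eh_{\ge2}^2.$$
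The left side has mean at most $|\mathcal S|\,\mathbb Eh_{\ge2}^2/\binom n2$ over $\pi$. By Markov's inequality, the event has probability at most $2^{k+1}/(n-1)\le2^{k+2}/n$. ∎
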